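# Semidefinite Formulations for Turn-Restricted Paths, and a Near-Cubic Lower Bound for Optimum Convex Polygons

Claude

*Autonomous unpublished manuscript*

## Abstract

Queyranne and Wolsey gave linear formulations of size $O(n^2)$ for paths with nested turn restrictions in an acyclic digraph on $n$ nodes, and of size $O(m^3)$ for the convex subsets of $m$ points in the plane. We ask what can be gained by exact semidefinite formulations, measured by the order of their matrix inequality. For paths in acyclic digraphs without turn penalties, order $O(n^2)$ is attained for arbitrary turn restrictions. For convex subsets, our main result is that the exponent 3 cannot be lowered. For every $\varepsilon>0$ and all large $m$, there are $m$ points in general position whose convex subset polytope has no semidefinite extended formulation of order less than $m^{3-\varepsilon}$. This holds in the $m$-dimensional space of the point variables, and already for the subsets cut out by triangles.

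**Keywords:** convex polygons, convex subsets, turn restrictions, extended formulation, semidefinite programming, sums of squares

**AMS Mathematics Subject Classification:** 90C22, 90C27, 90C57, 52B12

## 1 Introduction

A *semidefinite extended formulation* of *order* $R$ represents a polytope $P$ as an affine image of the solution set of a linear matrix inequality in real symmetric $R\times R$ matrices. Additional variables and linear equations are not counted. We write $\operatorname{xc}_{\rm psd}(P)$ for the least possible order. A linear formulation with $R$ inequalities is the diagonal case. We study this quantity for the two problem classes connected by Queyranne and Wolsey [19].

(i) *Turn-restricted paths.* Here a list specifies which pairs of consecutive arcs a path may use. In an acyclic digraph on $n$ nodes, Caldwell's construction [2] gives a linear formulation of size $O(n^3)$. This is reduced in [19] to $O(n^2)$ when there are no turn penalties and the permitted turns at each node are nested. We observe that semidefinite formulations achieve order $O(n^2)$ without the nesting condition.

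(ii) *Convex subsets.* A subset $S$ of a set $X$ of $m$ points in the plane is *convex* if $S=X\cap\operatorname{conv}S$. Finding a convex polygon that encloses points of maximum total weight amounts to linear optimization over the *convex subset polytope* $\mathcal P(X)\subseteq\mathbb R^X$, the convex hull of the characteristic vectors of the convex subsets. From the Dynamic Programming algorithms of [4, 1], a linear formulation of size $O(m^3)$ is derived in [19]. It uses one turn-restricted path problem for each choice of the lowest vertex. In view of (i), one might hope that a matrix inequality could also replace this enumeration. We prove that it cannot save any fixed power of $m$:
$$\max_{|X|=m}\operatorname{xc}_{\rm psd}(\mathcal P(X))=m^{3-o(1)}.$$

The only earlier lower bound on $\operatorname{xc}_{\rm psd}(\mathcal P(X))$ that we know is $m+1$, from the general dimension bound of Gouveia, Robinson and Thomas [12]. The closest geometric result is due to Chi [3]: an acyclic digraph whose paths spell out the vertex sequences of all convex polygons needs size $\Omega(m^3)$ in the worst case. That bound does not apply to arbitrary linear or semidefinite formulations. For a different polytope with a cubic formulation, the spanning tree polytope, Pelleriti and Pokutta [17] prove a near-cubic bound on linear formulations.

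We follow Lee, Raghavendra and Steurer [16] in testing a semidefinite factorization against a functional that is nonnegative on certain squares. Their work, and the recent work of Kothari and Lin [15] and of Pelleriti and Pokutta [18], is aimed at superpolynomial bounds. The last of these also uses bounded independence, through a different argument. Here we need the exact exponent, and the low dimension of $\mathcal P(X)$ is an obstacle. The usual construction would label the candidate vertices independently and use inequalities with a term for each pair of labels. Such inequalities span a space of dimension about $m^2$, whereas we have only $m$ variables. We instead use labels tied together by polynomial identities. These have only a constant amount of independence, so we replace the low-degree approximation of [16] by a decomposition of the factorization itself.

Section 2 treats paths. Section 3 proves a lower bound for sums of univariate functions of linear forms in three variables. Section 4 realizes these sums as linear functions on a face of $\mathcal P(X)$, and Section 5 lists some remaining questions.

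## 2 Optimum Paths with Arbitrary Turn Restrictions

Consider a digraph with nodes $0,\dots,n$ and arc set $A\subseteq\{(p,q):p<q\}$. Let $L$ be any list of triples $(p,q,r)$ with $(p,q),(q,r)\in A$. A $(0,n)$-path is *feasible* if all its triples of consecutive nodes are in $L$. As recalled in [19, Section 2], the convex hull of the arc vectors of the feasible paths is the projection onto $y$ of the system $y,z\ge0$,
$$\sum_p y_{0p}=1,\qquad \sum_r z_{pqr}=y_{pq},\qquad \sum_p z_{pqr}=y_{qr}\qquad(0<q<n),\tag{1}$$
where $z_{pqr}=0$ for $(p,q,r)\notin L$.

Let $Z_q=(z_{pqr})_{p,r}$. We replace $y,z\geq0$ by
$$\begin{pmatrix}\operatorname{Diag}(y_{pq})_p&Z_q\\ Z_q^{\mathsf T}&\operatorname{Diag}(y_{qr})_r\end{pmatrix}\succeq0\qquad(0<q<n),\tag{2}$$
together with $y_{0n}\ge0$ if that arc exists. A nonnegative solution of (1) satisfies (2), because the matrix is then $\sum_{p,r}z_{pqr}(e_p+e_r)(e_p+e_r)^{\mathsf T}$.

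Conversely, suppose that the new system holds. Then $y\ge0$. Let $S$ be a set of predecessors of $q$, and let $N(S)$ be the set of successors compatible with some member of $S$. Evaluating the quadratic form (2) at $(\mathbf 1_S,-\mathbf 1_{N(S)})$ and using (1) gives
$$\sum_{r\in N(S)}y_{qr}-\sum_{p\in S}y_{pq}\ge0 .$$
Total inflow and outflow at $q$ agree by (1). By the supply–demand theorem [6], $Z_q$ can therefore be replaced by a nonnegative matrix supported on $L$ with the same row and column sums. This proves:

**Proposition 1.** *In an acyclic digraph with arbitrary turn restrictions, the convex hull of the arc vectors of the feasible paths has a semidefinite extended formulation of order at most $2|A|=O(n^2)$.*

The mechanism is the one behind the exactness of the first theta body for two-level polytopes [10]. The order $n^2$ is best possible by [12], since the path polytope of the complete acyclic digraph has dimension $\binom n2$.

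## 3 Sums of Functions of Linear Forms

Fix $\varepsilon\in(0,1)$ and an integer $b\ge2$. Let $k=\lceil49/\varepsilon\rceil$, choose distinct primes $p,d>\max\{4000,2b\}$, and put
$$\Gamma=(\mathbb F_p^d/\langle\mathbf 1\rangle)\times\mathbb F_d,\qquad r=2kd\,|\Gamma| .$$
Let $I=I_1\cup I_2\cup I_3$ be a set of *slots*, divided into three *sides* of $r$ slots each. Side indices $g$ are taken modulo 3. On each side, assign the multipliers $2b,(2b)^2,\dots,(2b)^r$ to the slots, writing $\kappa_i$ for the multiplier of slot $i$. On the index set $\Lambda=\{1,2,3\}\sqcup I$, define linear forms in $v=(v_1,v_2,v_3)$ by
$$\lambda_g(v)=v_g,\qquad \lambda_i(v)=v_g+\kappa_iv_{g+1}\quad(i\in I_g).$$

All these data are constants. The only growing parameter is an integer $h\geq1$. Let $Y$ be the set of the $n=b^h$ integers in $[0,(2b)^h)$ whose digits in base $2b$ are all less than $b$. A *ridge sum* is a function on $Y^3$ of the form
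$$f(v)=\sum_{\ell\in\Lambda}f_\ell(\lambda_\ell(v)),$$
where the real functions $f_\ell$ are arbitrary. We will show that the matrix of values of the nonnegative ridge sums has no semidefinite factorization of order at most $n^{3-2\varepsilon}$.

### 3.1 An inequality that is not a sum of squares

A set $J\subseteq\Lambda$ is a *flat* if it contains the index of every form in the real span of $\{\lambda_\ell:\ell\in J\}$. Its *rank* is the dimension of this span. Let $\mathcal J$ be the family of flats of rank at most 2.

Projectively, our forms are the corners of a triangle and distinct interior points of its sides. A line that contains no side meets the boundary of a triangle at most twice. Hence every $J\in\mathcal J$ either is one of the sets $I_g\cup\{g,g+1\}$ or has at most two elements.

Let $\beta=(0,-p)\in\Gamma$. A *pattern* is a vector $u\in\Gamma^\Lambda$ satisfying
$$\sum_{i\in I_1}u_i=u_2-u_1,\qquad \sum_{i\in I_2}u_i=u_3-u_2,\qquad \sum_{i\in I_3}u_i=u_1-u_3+\beta.\tag{3}$$
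The set $U$ of patterns is a coset of the group $U_0$ defined by (3) with $\beta$ replaced by $0$. We give $U$ the uniform distribution.

Let $\mathcal A$ be the algebra of complex functions on $U$. For $J\subseteq\Lambda$, let $\mathcal A_J$ consist of the functions depending only on $u_J$, and let $\mathbb E_J:\mathcal A\to\mathcal A_J$ be the conditional expectation. Put
$$\mathcal V=\sum_{J\in\mathcal J}\mathcal A_J .$$

Give each slot $i$ a *color* $a(i)\in\{1,\dots,d\}$, using each color $r/d$ times on each side. Let $\gamma_a=(e_a+\langle\mathbf 1\rangle,1)\in\Gamma$, and define
$$s(u)=\sum_{i\in I}c_i(u_i)-p(d-1),\qquad c_i(\gamma)=\begin{cases}0&\text{if }\gamma=0,\\ 1&\text{if }\gamma=\gamma_{a(i)},\\ p(d-1)&\text{otherwise.}\end{cases}\tag{4}$$
Adding the equations (3) gives $\sum_{i\in I}u_i=\beta$. The inequality $s\geq0$ is a valid inequality for this group equation, of the kind studied by Gomory [7].

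**Lemma 2.** *The function $s$ is nonnegative on $U$, but it is not a sum of squares of real functions in $\mathcal V$.*

The proof is in the Appendix. Its idea is that, on suitable patterns, a function in $\mathcal V$ that vanishes at the zeros of $s$ is divisible by $s$. A sum of squares for $s$ would then give a representation of $1/s$ that is too simple to exist.

The sums of squares of real functions in $\mathcal V$ form a closed convex cone. Indeed, in an orthonormal basis the trace of a Gram matrix equals the mean of the function it represents, so a convergent sequence has bounded Gram matrices. By Lemma 2 and separation, there is a function $D:U\to\mathbb R$ with
$$\mathbb E[Ds]=-1,\qquad \mathbb E[D|q|^2]\ge0\quad\text{for all }q\in\mathcal V.\tag{5}$$
None of $U$, $s$ and $D$ depends on $h$.

### 3.2 Random labelings

A *labeling* $\omega$ is a family of maps $\omega_\ell:\lambda_\ell(Y^3)\to\Gamma$, one for each $\ell\in\Lambda$. Write $\omega(v)=(\omega_\ell(\lambda_\ell(v)))_{\ell\in\Lambda}$. Let $\Omega$ be the set of labelings with $\omega(v)\in U$ for every $v\in Y^3$, and define $\Omega_0$ in the same way from $U_0$.

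For every $\omega\in\Omega$, the function $v\mapsto s(\omega(v))$ is a nonnegative ridge sum. The set $\Omega$ is a coset of the finite group $\Omega_0$, which contains the constant labelings with values in $U_0$. Thus, if $\omega$ is uniform on $\Omega$, then each $\omega(v)$ is uniform on $U$.

The characters of $\Gamma^\Lambda$, restricted to $U$, span $\mathcal A$. For a character $\xi$, the function $\mathbb E_J\xi$ is $\xi$ times the average of $\xi$ over the group $\{u\in U_0:u_J=0\}$. It is therefore either $\xi$ or $0$. In the second case the next lemma supplies cancellation. It uses the classical construction of bounded independence from random polynomials [14].

**Lemma 3.** *Let $J\subseteq\Lambda$, and let $\xi$ be a character with $\mathbb E_J\xi=0$. There are $\ell\notin J$, a prime $p'\in\{p,d\}$ and a random $\omega'\in\Omega_0$ such that*
$$\xi(\omega'(v))=\zeta_{\lambda_\ell(v)}\qquad(v\in Y^3),$$
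*where the variables $\zeta_t$, $t\in\lambda_\ell(Y^3)$, are $2k$-wise independent and uniform on the $p'$-th roots of unity.*

*Proof.* Write $\xi(u)=\prod_\ell\xi_\ell(u_\ell)$. Since $r\ge2k|\Gamma|$, each side $I_g$ contains a set $O_g$ of $2k$ slots on which $\xi_i$ is the same character $\chi_g$. Divide $\xi$ by
$$\prod_g\chi_g\Big(u_g-u_{g+1}+\sum_{i\in I_g}u_i\Big).$$
This leaves $\xi$ unchanged on $U_0$ and multiplies it by a constant on $U$. So we may assume $\xi_i=1$ for all $i\in O_1\cup O_2\cup O_3$.

As $\mathbb E_J\xi=0$, some $\ell\notin J$ has $\xi_\ell\ne1$. Choose $\gamma\in\Gamma$ of order $p'\in\{p,d\}$ with $\xi_\ell(\gamma)\neq1$.

Let $\mathbb F=\mathbb F_{p'}(\theta)$ have degree $h+r$ over $\mathbb F_{p'}$. For an integer in $[0,(2b)^{h+r})$ with digits $\delta_j$ in base $2b$, put
$$\phi\Big(\sum_j\delta_j(2b)^j\Big)=\sum_j\delta_j\theta^j .$$
This map is injective because $p'>2b$. For $v\in Y^3$, no carries occur in the sum $v_g+\kappa_iv_{g+1}$. Hence
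$$\phi(\lambda_i(v))=\phi(v_g)+\theta_i\,\phi(v_{g+1})\qquad(i\in I_g),$$
where the elements $\theta_i=\phi(\kappa_i)$ are distinct on each side.

For $j<2k$ and $\alpha,\alpha'\in\mathbb F$, the Vandermonde system
$$\sum_{i\in O_g}w_i\theta_i^\nu=\alpha^{j-\nu}\alpha'^{\,\nu}\qquad(0\le\nu\le j)$$
has a solution. It gives $(\alpha x+\alpha'y)^j=\sum_{i\in O_g}w_i(x+\theta_iy)^j$. Consequently, for every polynomial $f$ of degree less than $2k$, we can write $f(\alpha x+\alpha'y)$ as $\sum_{i\in O_g}f_i(x+\theta_iy)$.

Choose $f_\ell$ uniformly among the polynomials over $\mathbb F$ of degree less than $2k$. If $\ell\in I_g$, choose polynomials $f_i$ with
$$\sum_{i\in O_g}f_i(x+\theta_iy)=-f_\ell(x+\theta_\ell y).$$
If $\ell=g\in\{1,2,3\}$, choose them with
$$\sum_{i\in O_g}f_i(x+\theta_iy)=-f_\ell(x),\qquad \sum_{i\in O_{g-1}}f_i(x+\theta_iy)=f_\ell(y).$$
Set all remaining polynomials to zero. Take an additive surjection $\pi:\mathbb F\to\langle\gamma\rangle$, and let $\omega'_j=\pi\circ f_j\circ\phi$ for $j\in\Lambda$.

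The displayed identities show that $\omega'\in\Omega_0$. Only coordinate $\ell$ contributes to $\xi(\omega'(v))$, so we may take $\zeta_t=\xi_\ell(\pi(f_\ell(\phi(t))))$. The values of $f_\ell$ at any $2k$ distinct points are independent and uniform, which proves the lemma. $\square$

### 3.3 Decomposing a factorization

Let $\mathcal H=\bigoplus_{v\in Y^3}\mathbb C^R$. For $F\subseteq Y^3$, let $P_F$ be the orthogonal projection onto the summands indexed by $F$. We write $P_v$ when $F=\{v\}$, and $P_{\ell,t}$ when $F=\{v:\lambda_\ell(v)=t\}$. Norms of matrices are operator norms, and a *contraction* has norm at most 1.

The next lemma is a matrix analogue of the decomposition of a large set into pieces on which each coordinate is either fixed or well spread, as used for nonnegative rank in [8]. Splittings of this kind also occur in inequalities for matrix-valued random polynomials [13].

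**Lemma 4.** *Let $0<\eta\le1$, and let $W:\mathbb C^R\to\mathcal H$ be a contraction with $\|P_vW\|\le\eta$ for all $v$. There are orthogonal projections $\Pi_J$ on $\mathcal H$ and contractions $W_J:\mathbb C^R\to\mathcal H$, for $J\in\mathcal J$, such that*

*(a) $\Pi_J$ commutes with $P_{\ell,t}$ whenever $\ell\in J$;*

*(b) $\|P_{\ell,t}\Pi_J\|=O(\eta^{1/8})$ whenever $\ell\notin J$;*

*(c) $\|W-\sum_J\Pi_JW_J\|=O(\eta^{1/8})$.*

*The implied constants depend only on $r$.*

*Proof.* A *fibre* of a flat $J$ is a nonempty level set in $Y^3$ of $(\lambda_\ell)_{\ell\in J}$. Call a contraction $G$ *$(\rho,\sigma)$-spread* if $\|P_FG\|\le\sigma$ for every fibre $F$ of every flat of rank $\rho$. Then $W$ is $(3,\eta)$-spread.

Suppose that $G$ is $(\rho+1,\sigma)$-spread. For each flat $J$ of rank $\rho$, put
$$K_J=\sum_FP_FGG^*P_F,$$
where $F$ ranges over the fibres of $J$. Let $\Pi_J$ be the spectral projection of $K_J$ for the eigenvalues greater than $\sigma$. It commutes with each such $P_F$, which gives (a). Also
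$$\|(1-\Pi_J)P_FG\|\le\sqrt\sigma.\tag{6}$$

Let $\ell\notin J$. Each nonempty set $F\cap\{\lambda_\ell=t\}$ is a fibre of a flat of rank $\rho+1$. Thus $P_{\ell,t}K_JP_{\ell,t}$ is block diagonal with blocks of norm at most $\sigma^2$. Since $\Pi_J\preceq K_J/\sigma$, we obtain
$$\|P_{\ell,t}\Pi_J\|\le\sqrt\sigma.\tag{7}$$

List the flats of rank $\rho$ as $J_1,\dots,J_M$. Set $G_0=G$ and $G_j=(1-\Pi_{J_j})G_{j-1}$. These are contractions, and
$$G=\sum_{j=1}^M\Pi_{J_j}G_{j-1}+G_M .$$

We claim that $G_M$ is $(\rho,M\sqrt\sigma)$-spread. Let $F$ be a fibre of $J_j$. For $j'\ne j$ there is an index $\ell\in J_j\setminus J_{j'}$. As $\lambda_\ell$ is constant on $F$, (7) gives $\|P_F\Pi_{J_{j'}}\|\le\sqrt\sigma$. Now work from left to right through the product
$$P_FG_M=P_F(1-\Pi_{J_M})\cdots(1-\Pi_{J_1})G .$$
Delete each factor with $j'\neq j$, at a cost of at most $\sqrt\sigma$ in norm, and commute $P_F$ past the factor with index $j$. What remains is bounded by (6). This proves the claim.

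Apply this step for $\rho=2,1,0$, first to $W$ and then to the successive remainders. The values of $\sqrt\sigma$ are $O(\eta^{1/2})$, $O(\eta^{1/4})$ and $O(\eta^{1/8})$, so (7) gives (b). The only fibre of the empty flat is $Y^3$, so the last remainder has norm $O(\eta^{1/8})$. This is (c). $\square$

### 3.4 Positivity on the pieces

A *system* consists of a complex Hilbert space, a unital $*$-representation of $\mathcal A$ on it, and orthogonal projections $\Pi_J$ ($J\in\mathcal J$) such that $\Pi_J$ commutes with $\mathcal A_J$. In this subsection a function and its operator have the same symbol.

A *word* is a nonempty product $\Pi_{J_1}\cdots\Pi_{J_j}$, and its *type* is $J_1\cap\dots\cap J_j$. The adjoint of a word is a word of the same type. We consider the relations
$$w\,a\,w'=w\,(\mathbb E_{J\cup J'}a)\,w'\qquad\text{for }a\in\mathcal A\text{ and words }w,w'\text{ of types }J,J'.\tag{8}$$

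**Lemma 5.** *For every $\delta>0$ there is an integer $L$ with the following property. Suppose that, in some system, the two sides of (8) differ by at most $1/L$ in norm for all characters $a$ and all words of length at most $L$. Then*
$$\langle\psi,D\psi\rangle\ge-\delta\qquad\text{for every }\psi=\sum_{J\in\mathcal J}\Pi_J\varphi_J\text{ with all }\|\varphi_J\|\le1 .$$

*Proof.* We first prove that $\langle\psi,D\psi\rangle\ge0$ when all relations (8) hold exactly. We use induction on the number of types that have a nonzero word. If there is none, then $\psi=0$.

Otherwise let $S$ be an inclusionwise minimal such type, and let $\mathcal M$ be the linear span of the ranges of the words of type $S$. The space $\mathcal M$ is invariant under $\mathcal A_S$, and under $\Pi_J$ when $J\supseteq S$. By minimality, $\Pi_J\mathcal M=0$ when $J\not\supseteq S$.

For $a\in\mathcal A$ and $\varphi\in\mathcal M$, relation (8) gives $\Pi_Ja\varphi=\Pi_J(\mathbb E_{J\cup S}a)\varphi$. Every element of $\mathcal A_{J\cup S}$ is a sum of products $a'a''$ with $a'\in\mathcal A_J$ and $a''\in\mathcal A_S$. Therefore
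$$\Pi_Ja\varphi=\begin{cases}(\mathbb E_Ja)\,\Pi_J\varphi&\text{if }J\supseteq S,\\ 0&\text{otherwise.}\end{cases}\tag{9}$$

It follows that the closed span $\mathcal K$ of $\mathcal A\mathcal M$ is invariant under $\mathcal A$ and all the $\Pi_J$. These operators form a family closed under adjoints, so $\mathcal K^\perp$ is invariant too. The words of type $S$ vanish on $\mathcal K^\perp$, so the induction hypothesis applies there.

It remains to consider vectors $\varphi_J\in\mathcal K$. By continuity and (9), we may assume that $\psi$ is a finite sum $\sum_\nu a_\nu\varphi_\nu$, where $\varphi_\nu\in\mathcal M$ and each $a_\nu$ belongs to some $\mathcal A_J$ with $S\subseteq J\in\mathcal J$.

Let $e$ range over the indicator functions of the nonempty level sets of $u_S$, so that $\mathbb E_Sa=\sum_e e\,\mathbb E[ea]/\mathbb E[e]$. Applying (8) to two words of type $S$ gives
$$\langle\psi,D\psi\rangle=\sum_{\nu,\nu'}\big\langle\varphi_\nu,\mathbb E_S(\overline{a_\nu}Da_{\nu'})\varphi_{\nu'}\big\rangle=\sum_e\frac1{\mathbb E[e]}\,\mathbb E_{u\in U}\Big[D(u)\,\Big\|\sum_\nu(ea_\nu)(u)\cdot e\varphi_\nu\Big\|^2\Big].$$
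Each function $ea_\nu$ lies in $\mathcal V$. Expanding the squared norm in an orthonormal basis and using (5) shows that every term is nonnegative. This settles the exact case.

Now suppose that the lemma fails for some $\delta$. For each $L$, choose a system and vectors $\varphi_J$ that violate it, and form the ultraproduct of these systems. That is, take bounded sequences of vectors, define their inner product as the limit along a fixed nonprincipal ultrafilter, factor out the null vectors, and complete. Uniformly bounded sequences of operators act on this space, respecting sums, products and adjoints. We obtain a system in which (8) holds exactly for all words and characters, and hence for all $a\in\mathcal A$. In it there is a vector $\psi=\sum_J\Pi_J\varphi_J$ with $\langle\psi,D\psi\rangle\le-\delta$, contrary to the exact case. $\square$

### 3.5 The lower bound

Combining the preceding lemmas gives the main result of this section.

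**Theorem 6.** *Let $h$ be sufficiently large in terms of the constants fixed above. Suppose that $A_\omega$ and $B_v$ are positive semidefinite matrices of order $R$ with*
$$\operatorname{tr}(A_\omega B_v)=s(\omega(v))\qquad(\omega\in\Omega,\ v\in Y^3).$$
*Then $R>n^{3-2\varepsilon}$.*

*Proof.* Suppose that $R\le n^{3-2\varepsilon}$ for arbitrarily large $h$. All asymptotics below are along these values of $h$.

*Normalization.* By restricting to the range of $\sum_vB_v$ and applying a congruence, we may assume that $\sum_vB_v$ is the identity. Then
$$\operatorname{tr}A_\omega=\sum_vs(\omega(v))\le n^3\|s\|_\infty.\tag{10}$$
Call $v$ *good* if $\operatorname{tr}B_v\le n^{-\varepsilon}$. Since the traces sum to $R$, all but at most $n^{3-\varepsilon}$ points are good.

Define $W:\mathbb C^R\to\mathcal H$ to have component $B_v^{1/2}$ at each good $v$, and component zero elsewhere. This is a contraction, and Lemma 4 applies with $\eta=n^{-\varepsilon/2}$. Let $\eta_1=O(n^{-\varepsilon/16})$ bound the norms in its parts (b) and (c). Note that the resulting $\Pi_J$ and $W_J$ do not depend on $\omega$.

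For $\omega\in\Omega$, let $a\in\mathcal A$ act on $\mathcal H$ as
$$a^\omega=\sum_va(\omega(v))P_v .$$
If $a\in\mathcal A_J$, then $a^\omega$ is in the algebra generated by the $P_{\ell,t}$ with $\ell\in J$. So Lemma 4(a) shows that each $\omega$ defines a system.

*The relations hold approximately.* Let $\omega$ be uniform on $\Omega$. Fix words $w,w'$ of types $J,J'$, and a character $\xi$. If $\mathbb E_{J\cup J'}\xi=\xi$, then (8) is trivial. Otherwise we show that $\|w\xi^\omega w'\|\to0$ in probability.

Take $\ell\notin J\cup J'$ and $\omega'$ from Lemma 3, with $\omega'$ independent of $\omega$. Then $\omega+\omega'$ is uniform on $\Omega$, and
$$Z:=w\,\xi^{\omega+\omega'}w'=\sum_t\zeta_tZ_t,\qquad Z_t=wP_{\ell,t}\,\xi^\omega w' .$$
We can commute $P_{\ell,t}$ through a word until it meets a factor whose flat omits $\ell$. This gives $\|wP_{\ell,t}\|\le\eta_1$ and $\|P_{\ell,t}w'\|\le\eta_1$. The operator $\xi^\omega$ is unitary and commutes with $P_{\ell,t}$, so
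$$Z_t^*Z_t\preceq\eta_1^2\,w'^*P_{\ell,t}w',\qquad Z_tZ_t^*\preceq\eta_1^2\,wP_{\ell,t}w^* .$$
Thus $\|Z_t\|\le\eta_1$, and both $\sum_tZ_t^*Z_t$ and $\sum_tZ_tZ_t^*$ have norm at most $\eta_1^2$.

Condition on $\omega$, and let $\Delta=\dim\mathcal H\le n^6$. For a sum of independent mean-zero $\Delta\times\Delta$ matrices with these three bounds, the matrix Bernstein inequality [20, Theorem 1.6] states that
$$\Pr\big(\|Z\|\ge x\eta_1\big)\le2\Delta\exp\Big(-\frac{x^2/2}{1+x/3}\Big)\qquad(x\geq0).$$
If the $\zeta_t$ were fully independent, we would therefore have
$$\mathbb E\operatorname{tr}(Z^*Z)^k\le\Delta\cdot O\big((\eta_1\log\Delta)^{2k}\big).$$
The left side involves at most $2k$ of the $\zeta_t$ at a time, so the same bound holds for our variables. By the choice of $k$,
$$\mathbb E\|Z\|^{2k}=O\big(n^{6-k\varepsilon/8}\log^{2k}n\big)=o(1),$$
as required.

*The contradiction.* Apply Lemma 5 with $\delta=1/(4\|s\|_\infty)$. Its hypothesis consists of a fixed finite number of relations, so it holds with probability $1-o(1)$. Put
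$$H_\omega=W^*D^\omega W=\sum_{v\text{ good}}D(\omega(v))B_v .$$
For a unit vector $x$, the vector $Wx$ is within $\eta_1$ of $\sum_J\Pi_JW_Jx$. Hence, with probability $1-o(1)$, the least eigenvalue of $H_\omega$ is at least $-2\delta$. It is always at least $-\|D\|_\infty$. By (10),
$$\mathbb E\operatorname{tr}(A_\omega H_\omega)\ge-\big(\tfrac12+o(1)\big)n^3 .$$
On the other hand, each $\omega(v)$ is uniform on $U$, so (5) gives
$$\mathbb E\operatorname{tr}(A_\omega H_\omega)=\sum_{v\text{ good}}\mathbb E\big[D(\omega(v))\,s(\omega(v))\big]=-(1-o(1))\,n^3 .$$
These two estimates are incompatible. $\square$

## 4 Geometric Applications

### 4.1 A Face Whose Vertices Are Triangles

Keep the notation of Section 3, and let $N=(2b)^h$. Take three vectors $e_1,e_2,e_3$ that span the plane and sum to zero. We place points on one ray for each $\ell\in\Lambda$:
$$x_{g,t}=\frac{e_g}{t+1}\qquad(g=1,2,3;\ 0\le t\le N-1),$$
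$$x_{i,t}=\frac{e_g+\kappa_ie_{g+1}}{t+\kappa_i+3/2}\qquad\big(i\in I_g;\ 0\le t\le(1+\kappa_i)(N-1)\big),$$
where $t$ is an integer. The resulting set $X$ has at most $CN$ points, with $C$ independent of $h$.

For $v\in\{0,\dots,N-1\}^3$, let $T(v)$ be the triangle with vertices $x_{g,v_g}$. A point $\alpha e_g+\alpha'e_{g+1}$ with $\alpha,\alpha'\ge0$ lies in $T(v)$ exactly when $\alpha(v_g+1)+\alpha'(v_{g+1}+1)\le1$. Therefore
$$x_{\ell,t}\in T(v)\iff t\ge\lambda_\ell(v).\tag{11}$$
The only points of $X$ on the boundary of $T(v)$ are its vertices. So (11) survives every sufficiently small perturbation of $X$, and we may assume that no three points are aligned.

**Lemma 7.** *Let $\mathcal F$ be a family of convex subsets of $X$ that includes all the sets $X\cap T(v)$. The convex hull of its characteristic vectors has a face whose vertices correspond to the sets $X\cap T(v)$ with $v\in Y^3$. Every ridge sum is the restriction of a linear function to these vertices.*

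*Proof.* Let $z_{\ell,t}$ be the variable of $x_{\ell,t}$. The affine function $t_\ell(z)=\sum_t(1-z_{\ell,t})$ counts the omitted points of ray $\ell$.

First pass to the face where $z_{g,N-1}=1$ for $g=1,2,3$. For a set $S$ on this face, let $v_g$ be the least $t$ with $x_{g,t}\in S$. By convexity, $S\supseteq X\cap T(v)$. So (11) gives
$$t_g(z)=v_g,\qquad t_i(z)\le t_g(z)+\kappa_it_{g+1}(z)\quad(i\in I_g).$$
These inequalities are valid on the face, and they are all tight exactly when $S=X\cap T(v)$. Pass to the face on which they are tight.

There, with $z_{\ell,-1}=0$, the difference $z_{\ell,t}-z_{\ell,t-1}$ is the indicator of $\lambda_\ell(v)=t$. This proves the assertion about ridge sums. Finally, setting the nonnegative functions $z_{g,t}-z_{g,t-1}$ to zero for all $t\notin Y$ gives the required face. $\square$

### 4.2 The Convex Subset Polytope

We use the factorization theorem [11, 5] in the following form. If $\operatorname{xc}_{\rm psd}(P)=R$, the affine functions $f_i$ are nonnegative on $P$, and $z_j\in P$, then there are positive semidefinite matrices $A_i,B_j$ of order $R+1$ with $f_i(z_j)=\operatorname{tr}(A_iB_j)$. Passing to a face only adds equations, so it does not increase $\operatorname{xc}_{\rm psd}$. We can now prove our main result.

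**Theorem 8.** *For every $\varepsilon_0>0$ and every sufficiently large $m$, there is a set $X$ of $m$ points in the plane, no three aligned, with the following property. Let $\mathcal F$ be any family of convex subsets of $X$ that includes $X\cap T$ for every triangle $T$ with vertices in $X$. Then every semidefinite extended formulation of the convex hull of the characteristic vectors of $\mathcal F$ has order at least $m^{3-\varepsilon_0}$.*

*Proof.* We may assume $\varepsilon_0<1$. Let $\varepsilon=\varepsilon_0/3$, and choose $b$ so large that
$$(3-2\varepsilon)\frac{\log b}{\log 2b}>3-\varepsilon_0.\tag{12}$$
Fix the remaining constants as in Section 3. Given $m$, take the largest $h$ with $C(2b)^h\le m$, and construct the point set of Section 4.1. Add points outside its convex hull, in general position, until there are $m$ points.

Pass to the face on which the variables of the added points vanish, and then to the face given by Lemma 7. Each ridge sum $v\mapsto s(\omega(v))$, $\omega\in\Omega$, extends to a linear function that is nonnegative on this face. By the factorization theorem and Theorem 6, the order $R$ of any formulation satisfies
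$$R+1>n^{3-2\varepsilon},\qquad\text{where}\quad n=N^{\log b/\log2b}\quad\text{and}\quad N>\frac{m}{2bC}.$$
By (12), $R\geq m^{3-\varepsilon_0}$ for large $m$. $\square$

The formulation of [19, Theorem 4] has size $O(m^3)$, and there are at most $\binom m3$ triangles. Hence:

**Corollary 9.** *Over all sets of $m$ points in general position in the plane, the maximum of $\operatorname{xc}_{\rm psd}(\mathcal P(X))$ is $m^{3-o(1)}$. The same holds for the polytope of the subsets cut out by triangles with vertices in $X$.*

## 5 Concluding Remarks

The two problem classes of [19] respond differently to semidefinite constraints. At a node of an acyclic digraph, one matrix inequality of linear order enforces an arbitrary compatibility relation. For convex polygons, no exact semidefinite formulation improves the worst-case exponent obtained by enumerating the base vertex. This is so even when only point weights are to be optimized and only triangles are allowed.

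Our bound concerns the order of exact formulations. It does not bound the running time of algorithms. Because of the compactness argument in Lemma 5, the proof gives no explicit rate for the $o(1)$ in the exponent, and we do not know whether semidefinite formulations can save a subpolynomial factor. We also leave open whether they can reduce the factor $K$ in the $O(m^3K)$ formulations of [19] for convex $K$-gons and $K$-point sets.

## References

[1] C. Bautista-Santiago, J. M. Díaz-Báñez, D. Lara, P. Pérez-Lantero, J. Urrutia, and I. Ventura, *Computing optimal islands*, Operations Research Letters **39** (2011), 246–251.

[2] T. Caldwell, *On finding minimum routes in a network with turn penalties*, Communications of the ACM **4** (1961), 107–108.

[3] S. Chi, *Finding largest convex and empty convex subsets in near-quadratic time*, arXiv:2612.43442.

[4] D. Eppstein, M. Overmars, G. Rote, and G. Woeginger, *Finding minimum area $k$-gons*, Discrete & Computational Geometry **7** (1992), 45–58.

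[5] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, Journal of the ACM **62** (2015), Article 17.

[6] D. Gale, *A theorem on flows in networks*, Pacific Journal of Mathematics **7** (1957), 1073–1082.

[7] R. E. Gomory, *Some polyhedra related to combinatorial problems*, Linear Algebra and its Applications **2** (1969), 451–558.

[8] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, *Rectangles are nonnegative juntas*, SIAM Journal on Computing **45** (2016), 1835–1869.

[9] D. H. Gottlieb, *A certain class of incidence matrices*, Proceedings of the American Mathematical Society **17** (1966), 1233–1237.

[10] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Theta bodies for polynomial ideals*, SIAM Journal on Optimization **20** (2010), 2097–2118.

[11] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Mathematics of Operations Research **38** (2013), 248–264.

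[12] J. Gouveia, R. Z. Robinson, and R. R. Thomas, *Polytopes of minimum positive semidefinite rank*, Discrete & Computational Geometry **50** (2013), 679–699.

[13] U. Haagerup and G. Pisier, *Bounded linear operators between $C^*$-algebras*, Duke Mathematical Journal **71** (1993), 889–925.

[14] A. Joffe, *On a set of almost deterministic $k$-independent random variables*, Annals of Probability **2** (1974), 161–162.

[15] P. K. Kothari and A. D. Lin, *Exponential lower bounds on semidefinite programming relaxations for CSPs*, arXiv:2612.02300 (2026).

[16] J. R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, Proceedings of STOC 2015, 567–576.

[17] N. Pelleriti and S. Pokutta, *A near-cubic lower bound on the extension complexity of the spanning tree polytope*, arXiv:2612.14834, revised version (2026).

[18] N. Pelleriti and S. Pokutta, *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, arXiv:2612.35578 (2026).

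[19] M. Queyranne and L. A. Wolsey, *Optimum turn-restricted paths, nested compatibility, and optimum convex polygons*, CORE Discussion Paper 2016/20 (2016).

[20] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Foundations of Computational Mathematics **12** (2012), 389–434.

## Appendix

We prove Lemma 2. For $S\subseteq I$, let $S_g=S\cap I_g$, let $\mu(S)\in\mathbb Z_+^d$ count the slots of each color in $S$, and put $\sigma(S)=\sum_{i\in S}\gamma_{a(i)}$. For $x\in\mathbb Z_+^d$ write $|x|=\sum_ax_a$. Each side has $r/d\ge3pd$ slots of each color, which is enough for all the choices below.

A polynomial in $S$ means a polynomial in the indicators $[i\in S]$. We use three further terms.

- A set $S$ is *tight* if $\mu(S)=px$ for some $x\in\mathbb Z_+^d$ with $|x|=d-1$.
- A set $T$ is *light* if $\sum_a\lceil\mu_a(T)/p\rceil\le d-2$.
- A function of $S$ is *plain* if it has the form $F_1(S_1)+F_2(S_2)+F_3(S_3)+Q(S)$, where the $F_g$ are arbitrary and $Q$ has degree at most 2.

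**Lemma 10.** *Fix a color $a$, and let $I'\subseteq I$ contain at least $2pd$ slots of each color on each side. Let $\mathcal Z$ consist of the sets $S\subseteq I'$ such that $\mu(S)+4e_a=px$ for some $x\in\mathbb Z_+^d$ with $|x|=d-1$. If a plain function $f$ vanishes on $\mathcal Z$, then there is an affine function $f'$ such that*
$$f(S)=\big(|S|+4-p(d-1)\big)\,f'(S)$$
*for every $S\subseteq I'$ whose three parts $S_g$ are light.*

*Proof.* Let $\mathcal Z(c,\tau)$ denote the family of sets with $\mu(S)=c+px$, where $x\in\mathbb Z_+^d$ and $|x|=\tau$. Then $\mathcal Z=\mathcal Z((p-4)e_a,d-2)$. Call $T\subseteq I'$ *extendable* if it is contained in a member of $\mathcal Z$. Every light set is extendable.

*Step 1: reduction to a quadratic polynomial.* Expand
$$F_g(S_g)=\sum_{T\subseteq S_g}\widehat F_g(T),\qquad \widehat F_g(T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}F_g(T').$$
Let $T\subseteq I'\cap I_g$ be extendable, with $|T|\ge3$. Give its slots distinct partners in $I'$ of the same colors on the other two sides, using both of those sides. Choose a set $T^+$ of further slots in $I'\setminus I_g$ such that $T\cup T^+\in\mathcal Z$.

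Replacing any subset of $T$ by its partners gives $2^{|T|}$ members of $\mathcal Z$. In the alternating sum of $f$ over these sets, every term that is independent of one of the $|T|$ binary choices cancels. This removes $F_{g-1}$, $F_{g+1}$ and every monomial of $Q$, and leaves $\widehat F_g(T)=0$.

Thus $f$ agrees with a polynomial $Q'$ of degree at most 2 on every set whose three parts are extendable. In particular, $Q'$ vanishes on $\mathcal Z$.

*Step 2: division.* Put $M=p(d-1)-4$ and $y_i=[i\in S]$. The identities
$$M=\sum_iy_i-(|S|-M),\qquad (M-1)y_i=\sum_{i'\ne i}y_iy_{i'}-y_i(|S|-M)$$
allow us to write
$$Q'(S)=(|S|-M)f'(S)+\sum_{T\subseteq S,\,|T|=2}w_T$$
with $f'$ affine. The last sum vanishes on $\mathcal Z$, and it remains to show that all $w_T$ are zero. This is the case $j=2$ of the following variant of the rank theorem for inclusion matrices [9].

*Claim.* Let $0\le j\le2$, $\tau\ge j$, $c\in\mathbb Z_+^d$ and $|c|+p\tau\le pd$. Suppose that the ground set has at least $pd+2j$ slots of each color. If $\sum_{T\subseteq S,\,|T|=j}w_T=0$ for all $S\in\mathcal Z(c,\tau)$, then $w=0$.

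For $j=0$ this holds because the family is nonempty. Let $j\ge1$, and take two slots $i,i'$ of the same color $a'$. If $S\in\mathcal Z(c+(p-1)e_{a'},\tau-1)$ avoids both, then $S\cup\{i\}$ and $S\cup\{i'\}$ belong to $\mathcal Z(c,\tau)$. Subtracting their equations and applying induction gives $w_{T\cup\{i\}}=w_{T\cup\{i'\}}$ for all $(j-1)$-sets $T$ avoiding $i$ and $i'$.

So $w_T$ depends only on $\alpha=\mu(T)$, and we write it as $w_\alpha$. The polynomial
$$G(\mu)=\sum_{|\alpha|=j}w_\alpha\prod_{a'}\binom{\mu_{a'}}{\alpha_{a'}}$$
has degree at most $j\le\tau$, and it vanishes at all points $c+px$ with $x\in\mathbb Z_+^d$ and $|x|=\tau$. By Lagrange interpolation on a simplex, it vanishes on the whole hyperplane $\sum_{a'}\mu_{a'}=|c|+p\tau$.

If $w\ne0$, choose $\alpha$ with $w_\alpha\ne0$ and $\alpha_1$ as large as possible. At the point $\mu=\alpha+(|c|+p\tau-j)e_1$ of this hyperplane, the term of $\alpha$ is the only nonzero term of $G$. This contradiction proves the claim and the lemma. $\square$

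*Proof of Lemma 2.*

*Nonnegativity.* If some $u_i\notin\{0,\gamma_{a(i)}\}$, then $s(u)\ge0$ by (4). Otherwise let $S=\{i\in I:u_i\ne0\}$. Then $s(u)=|S|-p(d-1)$, and $\sigma(S)=\beta$ by (3).

The first component of $\sigma(S)=\beta$ gives $\mu(S)=px+j\mathbf 1$, with $x\in\mathbb Z_+^d$ and $0\le j<p$. The second gives $p|x|+dj\equiv-p\pmod d$, so $|x|\equiv-1\pmod d$. Hence $|x|\geq d-1$ and $|S|\ge p(d-1)$.

Conversely, a set $S$ with $\sigma(S)=\beta$ and an element $\alpha\in\Gamma$ determine a pattern $u(\alpha,S)$, given by
$$u_i=[i\in S]\gamma_{a(i)}\quad(i\in I),\qquad u_1=\alpha,\quad u_2=\alpha+\sigma(S_1),\quad u_3=\alpha+\sigma(S_1\cup S_2).$$
Tight sets satisfy $\sigma(S)=\beta$, and $s$ vanishes on all their patterns.

*Sixteen patterns.* Call a color *low* if it is at most $(d+1)/2$, and *high* otherwise. Choose pairwise disjoint sets $S^\emptyset,E_1,\dots,E_4$ as follows.

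- $S^\emptyset$ contains $d-1$ blocks of $p$ slots of color 1. Each block lies on one side, with at most $(d+1)/3$ blocks per side. The set also contains four further slots of every color, on side 1 for low colors and on side 2 for high colors.
- Each $E_\nu$ contains 900 slots of every color. The low colors are on side 1. The high colors are on side 3 for $\nu=1,2$, and on side 2 for $\nu=3,4$.

For $A\subseteq\{1,2,3,4\}$, put $S^A=S^\emptyset\cup\bigcup_{\nu\in A}E_\nu$. Since $\sum_a\gamma_a=0$, we have $\sigma(S^A)=\beta$. Let $u^A$ be the pattern of $S^A$ with $u_3=0$. Then
$$s(u^A)=d\,(4+900|A|),\qquad u_1^A=\sigma(S_3^A)-\beta,\qquad u_2^A=-\sigma(S_2^A).\tag{13}$$
Apart from the blocks, each part $S_g^A$ uses at most $(d+1)/2$ colors, each at most $3604<p$ times. As $(d+1)/3+(d+1)/2\le d-2$, all these parts are light.

We will show that every $q\in\mathcal V$ that vanishes at the zeros of $s$ satisfies
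$$\sum_A(-1)^{|A|}\,\frac{q(u^A)}{s(u^A)}=0.\tag{14}$$
This suffices. Indeed, suppose $s=\sum_jq_j^2$ with real $q_j\in\mathcal V$. Then (14) applies to each $q_j$, and the vector $(q_j(u^A)/s(u^A))_j$ has Euclidean norm $s(u^A)^{-1/2}$. By (13), (14) and the triangle inequality,
$$\frac1{\sqrt{4d}}\le\frac{15}{\sqrt{904\,d}},$$
which is false.

*Fourier expansion.* To prove (14), write
$$q(u(\alpha,S))=\sum_\chi\chi(\alpha)\,q_\chi(S),$$
where $\chi$ ranges over the characters of $\Gamma$. Each $q_\chi$ vanishes on the tight sets.

By the description of $\mathcal J$ in Section 3.1, on these patterns $q$ is a sum of functions of three kinds: functions of $(u_g,S_g)$, functions of one $u_g$ and one slot, and functions of two slots. Hence $q_\chi$ is plain when $\chi$ is trivial. When $\chi$ is nontrivial,
$$q_\chi(S)=\sum_{g=1}^3\chi\big(u_g(0,S)\big)\big(F_g(S_g)+L_g(S)\big)\tag{15}$$
for some functions $F_g$ and affine functions $L_g$.

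Fix $\chi$. If it is trivial, let $a$ be any color. Otherwise choose $a$ with $z:=\chi(\gamma_a)\ne1$, which is possible because the $\gamma_a$ generate $\Gamma$. Choose four slots of color $a$ in $S^\emptyset$. Complete each to a triple of slots of that color, one on each side, using eight distinct slots outside $S^{\{1,2,3,4\}}$. Let $I'$ be $I$ without these twelve slots.

For $S'\subseteq I'$ with $\sigma(S')=\beta-4\gamma_a$, and for $e\in\{1,2,3\}^4$, let $S'+e$ be obtained from $S'$ by adding, for each $\nu$, the slot of the $\nu$-th triple that lies on side $e_\nu$. All sixteen sets $S^A$ have this form, with the same $e$. If $S'$ is in the family $\mathcal Z$ of Lemma 10, then $S'+e$ is tight for every $e$.

When $\chi$ is trivial, Lemma 10 now shows that $q_\chi(S^A)/s(u^A)$ is an affine function of $S^A$.

*Nontrivial characters.* Put $m_1=1$, $m_2=\chi(\sigma(S'_1))$ and $m_3=\chi(\sigma(S'_1\cup S'_2))$. Then
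$$\chi\big(u_g(0,S'+e)\big)=m_g\prod_{\nu=1}^4\rho_g(e_\nu),\qquad \rho_1=(1,1,1),\quad\rho_2=(z,1,1),\quad\rho_3=(z,z,1).$$
Since $z\ne1$, the vectors $\rho_g$ form a basis of $\mathbb C^3$. So there is a unique expansion
$$q_\chi(S'+e)=\sum_{j\in\{1,2,3\}^4}f_j(S')\prod_{\nu=1}^4\rho_{j_\nu}(e_\nu),$$
and every $f_j$ vanishes on $\mathcal Z$. The terms of (15) contribute as follows.

- The value $F_g(S_g)$ depends on $e_\nu$ only through whether $e_\nu=g$. The product of any such function with $\rho_g$ lies in the span of $\rho_g$ and $\rho_{g+1}$. So the term with $F_g$ contributes to $f_j$ only if $j\in\{g,g+1\}^4$. Its contribution is $m_g$ times a function of $S'_g$.
- Each monomial of $L_g$ depends on at most one $e_\nu$. So the term with $L_g$ contributes to $f_j$ only if at least three entries of $j$ equal $g$. Its contribution is $m_g$ times an affine function of $S'$.

Given $j$, choose a value $g$ that occurs in it at least twice. Only $F_{g-1}$, $F_g$ and $L_g$ can contribute to $f_j$. The ratio $m_{g-1}/m_g$ is a function of $S'_{g-1}$; for $g=1$ this follows from $\sigma(S')=\beta-4\gamma_a$. Hence $f_j/m_g$ agrees with a plain function that vanishes on $\mathcal Z$.

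By Lemma 10, at $S'=S^A\cap I'$ the value of $f_j$ is $m_g\,s(u^A)$ times an affine function of $S^A$. Moreover, since $e$ is the same for all $A$, the product $\chi(u_1^A)\,m_g$ is a constant multiple of $\chi(u_g^A)$.

*Conclusion.* Summing over $\chi$, we find that $q(u^A)/s(u^A)$ is a linear combination, with coefficients independent of $A$, of the functions
$$\chi(u_g^A)\qquad\text{and}\qquad\chi(u_g^A)\,[i\in S^A].$$
By (13), $u_1^A$ depends only on $A\cap\{1,2\}$ and $u_2^A$ depends only on $A\cap\{3,4\}$, while $u_3^A=0$. The indicator $[i\in S^A]$ depends on at most one of the four binary choices that define $A$. Thus each of these functions is independent of at least one choice, and its alternating sum is zero. This proves (14) and completes the proof of Lemma 2. $\square$
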